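# Majority Rule on Maximal Matchings: Inapproximable for Exact Preferences, Tractable for Any Fixed Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In voting on matchings, each of $n$ voters submits a matching of a graph and judges an outcome by the number of their edges that it misses. We study elections in which all submitted matchings are maximal, and ask whether outcomes that withstand majority votes can be found efficiently. Such outcomes exist: there are always five matchings such that no challenger is preferred to all five by a majority. We prove that, unless P = NP, no polynomial-time algorithm finds even $n^{1-\gamma}$ such matchings, for any fixed $\gamma>0$. This holds even if a challenger needs the support of a $1-o(1)$ fraction of the voters. Approximating maximal lotteries is equally hard. We then show that the hardness disappears if voters ignore differences of a factor $1+\varepsilon$ in the number of missing edges, for any fixed $\varepsilon>0$. Five suitable matchings can then be found in deterministic polynomial time. With probability $0.99$, they can even be found from a random poll whose size depends only on $\varepsilon$. The main tool is an efficiently computable list of $n^{O(1/\varepsilon^2)}$ matchings that approximates every matching for all voters at once.

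## 1 Introduction

Carol organizes the mentoring program of a large professional society. Every member may propose a pairing of mentors with newcomers, and Carol has to turn these proposals into a decision. She worries about the general assembly, where anyone can put forward another pairing and call a vote. She knows that every single pairing might lose such a vote. Her colleague Dan reassures her: voting theory guarantees five finalists such that no majority prefers a challenger to all of them. It also guarantees a lottery that no challenger beats in expectation. When Carol asks how to find either, Dan has no answer. The known methods inspect all candidates, and there are exponentially many pairings.

Carol faces an instance of *voting on matchings*, introduced by Boehmer and Dierking (2026). They show that verifying a Condorcet winner is intractable in this model, as is maximizing egalitarian welfare. Under affine utilities, both problems remain hard when all submitted matchings are maximal. They conclude by asking for solution concepts that are meaningful and tractable on such large candidate spaces.

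Their hardness results concern exact decision problems. They leave open whether an efficient rule can give *some* protection against majorities, for instance by ensuring that no challenger wins 99% of the votes. We settle this question for the two standard relaxations of the Condorcet criterion that always exist.

**Condorcet Winning Sets:** Sets of candidates such that no challenger is preferred to all of them by a majority.

**Maximal Lotteries:** Distributions over candidates that no challenger beats in expectation.

### 1.1 Our Contributions

Throughout, there are $n$ voters and each submits a maximal matching. The answer depends on whether voters react to arbitrarily small relative differences (see Table 1). Statements marked with (★) are proved in full in the appendix.

| | Always exists | Polynomial time, exact preferences | Polynomial time, fixed tolerance $\varepsilon>0$ |
|---|---|---|---|
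| Size of a Condorcet winning set | $5$ | not $n^{1-\gamma}$ [Thm. 3.1] | $5$ [Thm. 5.1] |
| Vote share of the best challenger to a lottery | $\le 1/2$ | not $\le 1-\gamma$ [Thm. 3.1] | $\le 1/2$ [Thm. 5.1] |

*Table 1: Guarantees when all submitted matchings are maximal. The first column is known. The second holds for every fixed $\gamma\in(0,1)$ unless P = NP.*

In Section 3, we show that under exact preferences, efficient rules offer almost no protection unless P = NP. The ballots of any $\lceil n/2\rceil$ voters trivially form a Condorcet winning set. No polynomial-time algorithm achieves size $n^{1-\gamma}$, even on disjoint stars and even against nearly unanimous challenges.

In Section 4, we show that the candidate space is effectively polynomial once a relative error $\varepsilon$ is allowed. We compute a *shortlist* of $n^{O(1/\varepsilon^2)}$ matchings with the following property: every matching can be replaced by a listed one so that no voter's number of missing edges grows by more than a factor $1+\varepsilon$. The exponent is optimal up to a constant factor. The shortlist gives an approximation scheme for every monotone, homogeneous, efficiently computable social cost.

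In Section 5, we use the shortlist to recover the guarantees of the first column of Table 1 for voters with tolerance $\varepsilon$. We then show that a poll of $O(\varepsilon^{-2}\log(2/\varepsilon))$ random voters suffices to find the five finalists with probability $0.99$. The poll size depends neither on the graph nor on $n$.

### 1.2 Related Work

The closest work is that of Boehmer and Dierking (2026), who build on hardness results for committees by Darmann (2013). Their Theorem 6.1 bounds the number of maximal matchings that miss at most $\kappa$ edges of some ballot by $O(n|E|^{3\kappa})$. Our shortlist is an approximate counterpart whose size depends on neither $\kappa$ nor $|E|$.

Condorcet winning sets are due to Elkind et al. (2015). Charikar et al. (2025) showed that six candidates suffice, and Song et al. (2025) improved this to five. For maximal lotteries, see Fishburn (1984). When agents care only about their own partner, maximal lotteries over matchings can be computed in polynomial time (Kavitha et al., 2011). Kavitha et al. (2026) study Condorcet winning sets in that setting. Our notion of tolerance is the multiplicative one used for $\beta$-plurality points in spatial voting (Aronov et al., 2021).

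A shortlist is an approximate Pareto set in the sense of Papadimitriou and Yannakakis (2000), and we follow their reduction to a gap problem. Their general size bound is exponential in the number of objectives, which here is $n$. Approximation schemes for the maximum Hamming distance are known for strings (Li et al., 2002; Ma and Sun, 2009) and committees (Byrka and Sornat, 2014; Cygan et al., 2018). From these we take the split into a small-distance and a large-distance case. Abbasi et al. (2023) treat all monotone norms in several other metric spaces.

We also borrow several techniques. Lemma 4.2 is the perceptron argument for covering numbers (Zhang, 2002). Our rounding adapts the merging of matchings along chopped alternating paths (Arora et al., 2002; Chekuri et al., 2011), so that the error scales with the number of missing edges and not with the size of the matching. The poll is analyzed by symmetrization with margins (Bartlett, 1998). The hardness proof amplifies a gap with an extractor, in the spirit of Zuckerman (2007).

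## 2 Preliminaries

An election consists of a graph $G=(W,E)$ and a set $V$ of $n\ge 2$ voters. The *candidates* are the matchings of $G$. Each voter $v$ submits a matching $B_v$, their *ballot*. Unless stated otherwise, **all ballots are maximal matchings**. We write $\log$ for the binary logarithm.

### 2.1 Costs and Tolerance

The *cost* of a matching $M$ for voter $v$ is $c_v(M)=|B_v\setminus M|$, and $c(M)$ is the vector of all costs. The affine utilities of Boehmer and Dierking are exactly the decreasing affine functions of $c_v$. Adding edges never raises a cost, so our results also hold if only maximal matchings are candidates.

**Definition 2.1 (Tolerance).** For $\varepsilon\ge0$, voter $v$ *$\varepsilon$-prefers* $Y$ to $M$ if $(1+\varepsilon)c_v(Y)<c_v(M)$. For $\varepsilon=0$, we say that $v$ *prefers* $Y$ to $M$.

We identify edge sets with their indicator vectors and use the Euclidean norm. Given a reference voter $o$, we write
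$$a_v=B_v-B_o\qquad\text{and}\qquad z_M=M-B_o.$$

**Lemma 2.2.** For all voters $o,v$ and every matching $M$:

1. $|M\setminus B_v|\le 2c_v(M)$, and hence $|M\triangle B_v|\le 3c_v(M)$.
2. $\|z_M\|^2\le 3c_o(M)$ and $\|a_v\|^2\le 3c_v(M)+3c_o(M)$.
3. $c_v(M)=c_o(M)+c_v(B_o)-\langle a_v,z_M\rangle$.

*Proof.* Since $B_v$ is maximal, every edge of $M\setminus B_v$ shares an endpoint with an edge of $B_v$. That edge is not in $M$, and each of its two endpoints meets at most one edge of $M$. This gives (1). Part (2) follows from (1) and the triangle inequality for symmetric differences. For (3), expand both sides using $c_v(M)=|B_v|-\langle B_v,M\rangle$. ∎

### 2.2 Solution Concepts

We measure an outcome by the vote share of its strongest challenger.

**Definition 2.3 (Opposition).** Let $S$ be a set of matchings and $\pi$ a lottery over matchings. With $v$ a uniformly random voter and $Y$ ranging over all matchings, define
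$$\mathrm{opp}_\varepsilon(S)=\max_Y\Pr_v[v\text{ $\varepsilon$-prefers $Y$ to every }M\in S],$$
$$\mathrm{opp}_\varepsilon(\pi)=\max_Y\Pr_{v,\,M\sim\pi}[v\text{ $\varepsilon$-prefers $Y$ to }M].$$
The set $S$ is a *Condorcet winning set* if $\mathrm{opp}_0(S)\le 1/2$.

We use two known facts about elections with an arbitrary finite candidate set.

**Theorem 2.4 (Song et al., 2025).** There is a set of at most five candidates such that no candidate is preferred to all of them by more than $0.47n$ voters.

This is their Theorem 1 with $k=5$ and $\beta=1/3$. It is stated for strict rankings, and extends to weak rankings by breaking ties arbitrarily.

**Theorem 2.5 (Fishburn, 1984).** There is a lottery $\pi$ such that every candidate $Y$ satisfies $\Pr[v\text{ prefers }Y\text{ to }M]\le\Pr[v\text{ prefers }M\text{ to }Y]$, where $M\sim\pi$.

Such a *maximal lottery* has opposition at most $1/2$. If the candidates are listed explicitly, it can be found by linear programming.

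## 3 Exact Preferences

We first show that neither guarantee can be approximated efficiently.

**Theorem 3.1 (★).** Fix $\gamma\in(0,1)$ and let $\delta(n)=2^{-(\log n)^{1-\gamma}}$. Unless P = NP, no polynomial-time algorithm solves either of the following tasks on all elections with sufficiently many voters:

1. Output a set $S$ of at most $n^{1-\gamma}$ matchings with $\mathrm{opp}_0(S)\le 1-\delta(n)$.
2. Output an explicitly listed lottery $\pi$ with $\mathrm{opp}_0(\pi)\le 1-\delta(n)$.

This holds even if $G$ is a disjoint union of stars and all ballots are maximal.

*Proof sketch.* We reduce from the problem of choosing one set from each of several families so that the union is small. Each voter receives a pseudorandom collection of forbidden elements and accepts only the sets that avoid it. A small union avoids the forbidden elements of almost all voters. A large union avoids those of very few.

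A ballot can name only one edge in a star, so it cannot list all acceptable sets of a family. We therefore use many copies of each star and let the voters spread their choices over the copies in a pairwise independent way. Bessel's inequality shows that a matching can exploit the differences between copies for only a few voters. Hence, a matching that competes with the optimal choice in the eyes of many voters reveals a choice with a small union. ∎

In this reduction, voters' decisions turn on tiny relative differences in cost. The next two sections show that the hardness depends on this.

## 4 Shortlists

**Definition 4.1 (Shortlist).** A matching $M'$ *$\varepsilon$-covers* $M$ if $c_v(M')\le(1+\varepsilon)c_v(M)$ for all $v\in V$. An *$\varepsilon$-shortlist* is a set of matchings that contains an $\varepsilon$-cover of every matching.

From now on, $\varepsilon\in(0,1]$ is rational. We construct a shortlist in two steps. We first list a small number of target cost vectors, and then find a matching for each achievable target.

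### 4.1 Listing Targets

Fix a reference voter $o$. For $a_v\ne0$, let $\bar a_v$ be $a_v$ scaled by a power of two so that its norm lies in $[1/2,1]$. For $\eta\in(0,1]$, let $Q_o(\eta)$ be the set of all sums of at most $2/\eta^2$ vectors $\pm\bar a_v$, with repetitions allowed. Then $|Q_o(\eta)|\le(2n+1)^{2/\eta^2}$.

**Lemma 4.2.** If $R>0$ and $\|z\|\le R$, then some $q\in Q_o(\eta)$ satisfies $|\langle a_v,z-\eta Rq\rangle|\le\eta R\|a_v\|$ for all $v\in V$.

*Proof.* Start with $q=0$. While some $v$ violates the inequality, add $\pm\bar a_v$ to $q$, using the sign of the inner product. With $\ell=\|\bar a_v\|$, this lowers $\|z-\eta Rq\|^2$ by more than $\eta^2R^2(2\ell-\ell^2)\ge\frac34\eta^2R^2$. The initial value is at most $R^2$, so there are at most $2/\eta^2$ steps. ∎

**Lemma 4.3.** In time $n^{O(1/\varepsilon^2)}\mathrm{poly}(|E|)$, one can compute a set $T$ of $n^{O(1/\varepsilon^2)}$ vectors such that every matching $M$ is either $\varepsilon$-covered by a ballot or satisfies $c(M)\le\tau\le(1+\varepsilon)c(M)$ for some $\tau\in T$.

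*Proof.* Let $o$ be a voter with minimum cost for $M$, and let $t=c_o(M)$. Suppose that $B_o$ does not $\varepsilon$-cover $M$. Then $r:=c_w(B_o)>(1+\varepsilon)c_w(M)$ for some voter $w$. By Lemma 2.2,
$$r\le c_w(M)+|M\setminus B_o|\le c_w(M)+2t.$$
Hence $\varepsilon c_w(M)<2t$, and therefore $1\le t<r\le4t/\varepsilon$.

Let $\eta=\varepsilon/36$, and round $t$ up to a multiple $\hat t$ of $\eta\varepsilon r/4$. Then $t\le\hat t\le(1+\eta)t$. Given $o$ and $w$, there are only $O(1/\varepsilon^2)$ possible values of $\hat t$. Let $R=\lceil\sqrt{3\hat t}\,\rceil$, so that $\|z_M\|\le R\le3\sqrt t$. Take $q$ from Lemma 4.2 for $z=z_M$, and set
$$\hat c_v=\hat t+c_v(B_o)-\eta R\langle a_v,q\rangle.$$
By Lemma 2.2 and $t\le c_v(M)$,
$$|\hat c_v-c_v(M)|\le\eta t+3\eta\sqrt t\,\sqrt{6c_v(M)}\le9\eta\,c_v(M)=\tfrac\varepsilon4c_v(M).$$
Thus $\tau=\hat c/(1-\varepsilon/4)$ has the required property. It is determined by $(o,w,\hat t,q)$, and we obtain $T$ by enumerating these tuples. ∎

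### 4.2 Meeting a Target

The second step uses the exchange structure of matchings.

**Lemma 4.4 (★).** There is a deterministic algorithm with running time $n^{O(\varepsilon^{-3}\log(2/\varepsilon))}\mathrm{poly}(|E|)$ that takes a vector $\tau$ and, if some matching $Y$ has $c(Y)\le\tau$, finds a matching $M$ with $c(M)\le(1+\varepsilon)\tau$.

*Proof sketch.* Let $t=\tau_o$ be the smallest target. If $t=O(\varepsilon^{-3}\log n)$, then the edges of $Y\setminus B_o$ that matter lie in at most $2/\varepsilon$ ballots close to $B_o$. We find them by enumeration.

Otherwise, linear programming gives a collection of matchings that meets the targets on average. We merge these in pairs, cutting long alternating paths and cycles into short pieces. On average, the matchings differ from $B_o$ in only $O(t)$ edges, which keeps the total error below $\varepsilon t$. ∎

**Theorem 4.5.** If all ballots are maximal, then an $\varepsilon$-shortlist of size $n^{O(1/\varepsilon^2)}$ can be computed deterministically in time $n^{O(\varepsilon^{-3}\log(2/\varepsilon))}\mathrm{poly}(|E|)$.

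*Proof.* Apply Lemma 4.3 with $\varepsilon/3$, and run the algorithm of Lemma 4.4 with $\varepsilon/3$ on every target. Return all matchings found, together with all ballots. This is an $\varepsilon$-shortlist because $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

The order of the exponent in the size bound cannot be improved, and maximality cannot be dropped.

**Proposition 4.6 (★).**

1. Let $k\le1/(8\varepsilon^2)$ be odd and $n\ge8k$. There is an election with $n$ maximal ballots in which every $\varepsilon$-shortlist has size at least $(n/(8k))^k$.
2. For every even $n$, there is an election with $n$ ballots, not required to be maximal, in which every $\varepsilon$-shortlist has size at least $2^{n/2}$.

### 4.3 Social Welfare and Pareto Optimality

Scanning the shortlist gives approximate versions of the welfare and Pareto problems of Boehmer and Dierking.

**Corollary 4.7.** For fixed $\varepsilon$ and maximal ballots, each of the following can be done in polynomial time:

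1. Minimize $f(c(M))$ up to a factor $1+\varepsilon$, for any polynomial-time computable, nondecreasing $f$ with $f(\lambda x)=\lambda f(x)$ for $\lambda\ge0$. This includes the maximum cost and all ordered weighted averages.
2. Given $M$, either find a matching that all voters prefer to $M$, or conclude that no matching is $\varepsilon$-preferred to $M$ by all voters.

*Proof.* For (1), the shortlist contains an $\varepsilon$-cover of an optimal matching. For (2), note the following:

$(\ast)$ If $Y'$ $\varepsilon$-covers $Y$, then every voter who $\varepsilon$-prefers $Y$ to $M$ prefers $Y'$ to $M$.

It therefore suffices to compare $M$ with each listed matching. ∎

## 5 Majorities with Tolerance

We now return to the tasks of Theorem 3.1.

### 5.1 The Full Electorate

**Theorem 5.1.** If all ballots are maximal, each of the following can be computed deterministically in time $n^{O(\varepsilon^{-3}\log(2/\varepsilon))}\mathrm{poly}(|E|)$:

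1. A set $S$ of at most five matchings with $\mathrm{opp}_\varepsilon(S)\le0.47$.
2. A lottery $\pi$ with $\mathrm{opp}_\varepsilon(\pi)\le1/2$.
3. A matching $M$ with $\mathrm{opp}_\varepsilon(\{M\})\le\mathrm{opp}_0(\{M^*\})$ for every matching $M^*$. In particular, $\mathrm{opp}_\varepsilon(\{M\})\le1/2$ if a weak Condorcet winner exists.

*Proof.* For (1) and (2), consider the election restricted to an $\varepsilon$-shortlist. In this election, find the set of Theorem 2.4 by exhaustive search and the lottery of Theorem 2.5 by linear programming. By $(\ast)$, their guarantees against listed challengers extend, with tolerance $\varepsilon$, to all challengers.

For (3), let $\eta=\varepsilon/3$ and let $L$ be an $\eta$-shortlist. For $M\in L$, let $g(M)$ be the maximum, over $Y'\in L$, of the fraction of voters who $\eta$-prefer $Y'$ to $M$. Return a minimizer $M$ of $g$.

If $Y'\in L$ $\eta$-covers $Y$, then every voter who $\varepsilon$-prefers $Y$ to $M$ also $\eta$-prefers $Y'$ to $M$. Hence $\mathrm{opp}_\varepsilon(\{M\})\le g(M)$. If $M'\in L$ $\eta$-covers $M^*$, then every voter who $\eta$-prefers a matching to $M'$ prefers it to $M^*$. Hence $g(M)\le g(M')\le\mathrm{opp}_0(\{M^*\})$. ∎

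### 5.2 Polls

The running time above has a large exponent in $n$. We remove the dependence on $n$ by sampling voters. A union bound over all challengers would require a sample that grows with the graph. The next lemma avoids this: up to tolerance, pairwise votes can split a group of voters in only polynomially many ways.

**Lemma 5.2.** For every set $P$ of at most $s$ voters, where $s\ge2$, there is a family $\mathcal H$ of $s^{O(1/\varepsilon^2)}$ subsets of $P$ with the following property. For all matchings $Y,M$, some $H\in\mathcal H$ satisfies
$$\{v\in P: v\text{ $\varepsilon$-prefers $Y$ to }M\}\subseteq H\subseteq\{v\in P: v\text{ $\tfrac\varepsilon2$-prefers $Y$ to }M\}.$$

*Proof.* Let $t_v=c_v(Y)+c_v(M)$, and let $o\in P$ minimize $t_v$. If $t_o=0$, then $Y=M=B_o$, and $H=\emptyset$ works. So assume $t_o>0$, and define
$$\Delta_v=c_v(M)-(1+\tfrac34\varepsilon)\,c_v(Y).$$

- If $v$ $\varepsilon$-prefers $Y$ to $M$, then $\Delta_v>\varepsilon c_v(M)/8\ge\varepsilon t_v/16$.
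- If $v$ does not $\frac\varepsilon2$-prefer $Y$ to $M$, then $\Delta_v\le-\varepsilon c_v(Y)/4\le-\varepsilon t_v/10$.

It therefore suffices to estimate each $\Delta_v$ within $\varepsilon t_v/16$.

Let $z=z_M-(1+\frac34\varepsilon)z_Y$. Lemma 2.2 gives
$$\Delta_v=\Delta_o-\tfrac34\varepsilon\,c_v(B_o)-\langle a_v,z\rangle\qquad\text{and}\qquad\|z\|\le R:=5\sqrt{t_o}.$$
Averaging Lemma 2.2(2) over $Y$ and $M$ gives $\|a_v\|^2\le3t_v$ for $v\in P$. Apply Lemma 4.2 to the voters in $P$ with $\eta=\varepsilon/144$. For the resulting $q$, the estimate
$$\hat\Delta_v=\Delta_o-\tfrac34\varepsilon\,c_v(B_o)-\eta R\langle a_v,q\rangle$$
has error at most $\eta R\|a_v\|\le9\eta t_v=\varepsilon t_v/16$. Hence $H=\{v\in P:\hat\Delta_v>0\}$ satisfies both inclusions.

It remains to count these sets. There are $s^{O(1/\varepsilon^2)}$ pairs $(o,q)$. For a fixed pair, a halfplane cuts $H$ out of the at most $s$ planar points $(c_v(B_o),\langle a_v,q\rangle)$. This leaves $O(s^2)$ possibilities, whatever the values of $\Delta_o$ and $R$. ∎

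**Theorem 5.3.** For $\varepsilon,\delta\in(0,1]$, there is an $s=O\big(\varepsilon^{-2}\delta^{-2}\log\frac2{\varepsilon\delta}\big)$ with the following property. In any election with maximal ballots, draw $s$ voters independently and uniformly. Run Theorem 5.1(1) and (2) on this sample with tolerance $\varepsilon/2$. With probability at least $0.99$, the outputs satisfy
$$\mathrm{opp}_\varepsilon(S)\le0.47+\delta\qquad\text{and}\qquad\mathrm{opp}_\varepsilon(\pi)\le\tfrac12+\delta$$
in the full election.

*Proof.* For a tuple $(Y,M_1,\dots,M_5)$ of matchings, let $A$ be the set of voters who $\varepsilon$-prefer $Y$ to every $M_i$. Define $A'$ in the same way with $\varepsilon/2$. Write $\mu$ for fractions of the electorate and $\mu_P$ for fractions of the sample $P$, counted with multiplicity. Call $P$ *bad* if some tuple has $\mu(A)>\mu_P(A')+\delta$.

If $P$ is not bad, the bound for $S$ is immediate. The bound for $\pi$ follows by taking $M_1=\dots=M_5=M$ and averaging over $M\sim\pi$.

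To bound the probability that $P$ is bad, draw a second sample $P'$ of size $s$. For each bad $P$, fix a witnessing tuple. If $s\ge2/\delta^2$, Hoeffding's inequality gives $\mu_{P'}(A)\ge\mu(A)-\delta/2$ with probability at least $1/2$. Thus
$$\Pr[P\text{ is bad}]\le2\Pr[\text{some tuple has }\mu_{P'}(A)>\mu_P(A')+\delta/2].$$

Pair the $i$th draw of $P$ with the $i$th draw of $P'$, and condition on these unordered pairs. Apply Lemma 5.2 to all drawn voters. The event on the right implies $\mu_{P'}(H)-\mu_P(H)>\delta/2$ for some intersection $H$ of five members of $\mathcal H$. For fixed $H$, this difference is an average of $s$ independent variables in $[-1,1]$ with mean zero. Hoeffding's inequality and a union bound give
$$\Pr[P\text{ is bad}]\le2\,(2s)^{O(1/\varepsilon^2)}e^{-s\delta^2/8}.$$
This is at most $0.01$ for a suitable $s$ of the stated order. ∎

Taking $\delta=0.02$, we find five matchings with $\mathrm{opp}_\varepsilon(S)<1/2$ in time $2^{O(\varepsilon^{-3}\log^2(2/\varepsilon))}\mathrm{poly}(|E|)$, with probability at least $0.99$.

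## 6 Conclusion

For maximal ballots, we have located the computational obstacle to majority rule on matchings. If voters act on every difference in cost and P ≠ NP, then every efficient rule is sometimes outvoted almost unanimously, even if it may name $n^{1-\gamma}$ finalists. If voters have any fixed tolerance, then five finalists suffice, and a poll of constant size finds them. Tolerant Condorcet winning sets and lotteries thus give one answer to the request of Boehmer and Dierking: they always exist and can be computed in polynomial time.

Several questions remain. Our constants are far too large for practice, and we do not know the best dependence of the running time on $\varepsilon$. The elections in Theorem 3.1 use large stars and need not have a Condorcet winner. It would be interesting to know whether the hardness persists for binary issues, or under the promise that a Condorcet winner exists. Finally, Proposition 4.6 rules out small shortlists for non-maximal ballots, but it does not determine which majority guarantees are tractable there.

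## A Full Proofs

### A.1 Exact Preferences

We use two published results.

**Minimum union (Dinur and Safra, 2004).** An instance consists of a ground set $X$ and nonempty families $\mathcal F_1,\dots,\mathcal F_r$ of subsets of $X$. A *choice* picks one set from each family, and the goal is to minimize the size of the union. This is Minimum Monotone Satisfying Assignment for AND–OR–AND formulas. For every fixed $\beta\in(0,1)$, it is NP-hard to approximate within $2^{(\log N)^{1-\beta}}$, where $N$ is the instance size.

**Extractors (Guruswami et al., 2009).** For $a\ge2b$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^a\times[D]\to\{0,1\}^b$ with $D=a^{O(1)}$ that has the following property. For every $I\subseteq\{0,1\}^a$ with $|I|\ge2^{2b}$, the image of $I\times[D]$ contains at least three quarters of $\{0,1\}^b$. This follows from their extractor with min-entropy $2b$ and error $1/4$.

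*Proof of Theorem 3.1.* Take a minimum union instance of sufficiently large size $N$. Optimum zero is easy to detect. We run the construction below for every $k\in[N]$ and keep the best choice found. We may therefore assume that $k\ge1$ is the optimum.

**Voters.** Let $2^h$ be the least power of two that is at least $N^2$. Set
$$b=2h,\qquad a=\lceil4/\gamma\rceil b,\qquad V=\{0,1\}^a\times\{0,1\}^b.$$
Then $N^4\le2^b\le4N^4$, the number $n$ of voters is polynomial in $N$, and $n^\gamma\ge N^{14}$. Write $\delta=\delta(n)$, and note that $D/\delta=N^{o(1)}$.

Let $p$ be the power of $1/2$ with
$$\frac{\delta}{4kD}<p\le\frac{\delta}{2kD}.$$
For large $N$, we have $p\ge2^{-h}$. Identify $X$ with a subset of the field $\mathbb F_{2^h}$, and fix $Z\subseteq\mathbb F_{2^h}$ of size $p2^h$. For $\sigma=(\sigma_1,\sigma_2)\in\mathbb F_{2^h}^2=\{0,1\}^b$, let
$$T_\sigma=\{x\in X:\sigma_1x+\sigma_2\in Z\}.$$
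For uniform $\sigma$, the events $x\in T_\sigma$ have probability $p$ and are pairwise independent. Voter $v=(i,\sigma)$ receives the forbidden set
$$R_v=\bigcup_{d\in[D]}T_{\mathrm{Ext}(i,d)+\sigma}.$$
Call $U\subseteq X$ *large* if $|U|\ge8kD/\delta$.

**Claim 1.** If $|U|\le k$, then $R_v$ meets $U$ for at most $\delta n/2$ voters. If $U$ is large, then $R_v$ avoids $U$ for at most $64N^{12}$ voters.

For a uniform voter, each index $\mathrm{Ext}(i,d)+\sigma$ is uniform. So in the first case, $R_v$ meets $U$ with probability at most $Dkp\le\delta/2$.

If $U$ is large, then $p|U|\ge2$. By Chebyshev's inequality, at most half of all indices $\sigma'$ have $T_{\sigma'}\cap U=\emptyset$. Fix $\sigma$, and let $I$ be the set of $i$ for which $R_{(i,\sigma)}$ avoids $U$. The image of $I\times[D]$ has density at most $1/2$, so $|I|<2^{2b}$. Summing over $\sigma$ gives at most $2^{3b}\le64N^{12}$ voters. This proves Claim 1.

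**Graph and ballots.** By repeating sets, assume that each family $\mathcal F_f$ consists of sets $F_{f,1},\dots,F_{f,q}$, where $q$ is a power of two and $2\le q\le2N$. Voter $v$ *accepts* $(f,j)$ if $F_{f,j}\cap R_v=\emptyset$.

Identify $V$ with the field $\mathbb F_n$, and let $\Omega=\mathbb F_n^2$. Fix a map $\varphi:\mathbb F_n\to[q]$ with fibers of equal size, and let $\psi_v(\omega)=\varphi(\omega_1v+\omega_2)$. For uniform $\omega\in\Omega$, the variables $\psi_v$ are uniform on $[q]$ and pairwise independent.

For each $(f,\omega)\in[r]\times\Omega$, create a star with *option edges* $1,\dots,q$ and one *private edge* per voter. In this star, voter $v$ selects the option edge $j=\psi_v(\omega)$ if $v$ accepts $(f,j)$, and otherwise selects their private edge. Every ballot has one edge in each star, so it is maximal. Edges that appear on no ballot may be deleted without changing any cost.

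Let $u_v(M)=|B_v\cap M|/|\Omega|$. Voter $v$ prefers $Y$ to $M$ exactly if $u_v(Y)>u_v(M)$.

**The challenger.** Let $(j_f)_{f\in[r]}$ be an optimal choice. Let $Y$ contain option edge $j_f$ in every star $(f,\omega)$. A voter who accepts all $(f,j_f)$ has $u_v(Y)=r/q$. By Claim 1, there are at least $(1-\delta/2)n$ such voters.

**Decoding.** Let $M$ be any matching. Let $\Omega_{f,j}$ be the set of $\omega$ for which $M$ contains option edge $j$ of star $(f,\omega)$, and let $x_{f,j}=|\Omega_{f,j}|/|\Omega|$. From each family $\mathcal F_f$, pick a set $F_{f,j}$ that maximizes $x_{f,j}$. Let $U(M)$ be the union of this choice.

**Claim 2.** If $U(M)$ is large, then at most $N^{13}$ voters have $u_v(M)\ge r/q$.

Define
$$e_{v,f,j}=\Pr_\omega[\omega\in\Omega_{f,j}\text{ and }\psi_v(\omega)=j]-\frac{x_{f,j}}q.$$
Under the uniform measure on $\Omega$, this is the inner product of the indicator of $\Omega_{f,j}$ with $\mathbf 1[\psi_v=j]-1/q$. For fixed $j$, the latter functions are pairwise orthogonal and have norm at most one. Bessel's inequality gives $\sum_ve_{v,f,j}^2\le1$. Further, let $s_v$ be the number of private edges of $v$ in $M$, divided by $|\Omega|$. Then $\sum_vs_v\le r$.

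Let $\zeta=1/(4rq^3)$. Call $v$ *exceptional* if $s_v\ge\zeta$ or some $|e_{v,f,j}|\ge\zeta$. The number of exceptional voters is at most
$$\frac r\zeta+\frac{rq}{\zeta^2}\le2^{12}N^{10}.$$

Consider any other voter $v$. Let $y_f\le1$ be the sum of $x_{f,j}$ over the $j$ for which $v$ accepts $(f,j)$. Then
$$u_v(M)<\frac1q\sum_fy_f+(rq+1)\zeta\le\frac1q\sum_fy_f+\frac1{2q^2}.$$
If $u_v(M)\ge r/q$, it follows that $y_f>1-1/(2q)$ for every $f$. In each family, the largest $x_{f,j}$ is then at least $1/(2q)$, whereas every option that $v$ rejects has $x_{f,j}<1/(2q)$. So $v$ accepts every decoded set, which means that $R_v$ avoids $U(M)$. By Claim 1, at most $2^{12}N^{10}+64N^{12}\le N^{13}$ voters have $u_v(M)\ge r/q$. This proves Claim 2.

**Correctness.** Run the assumed algorithm. Suppose that $U(M)$ is large for every $M$ in its output, that is, in $S$ or in the support of $\pi$. For task (1), the fraction of voters who prefer $Y$ to all of $S$ is at least
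$$1-\frac\delta2-\frac{n^{1-\gamma}N^{13}}n\ge1-\frac\delta2-\frac1N>1-\delta.$$
For task (2), the same bound holds against each matching in the support, and hence against $\pi$. In both cases, this contradicts the guarantee of the algorithm.

Therefore, some output matching decodes to a choice whose union has size less than $8kD/\delta$. Since $\log n=O(\log N)$, the approximation ratio is at most
$$\frac{8D}\delta=(\log N)^{O(1)}\,2^{O((\log N)^{1-\gamma})}\le2^{(\log N)^{1-\gamma/2}}$$
for large $N$. This implies P = NP. ∎

### A.2 Shortlists

*Proof of Lemma 4.4.* Assume that $Y$ exists. If it does not, we simply stop the algorithm at its time bound. Round $\tau$ down to integers, let $o$ minimize $\tau_v$, and set $t=\tau_o$. If $t=0$, then $Y=B_o$, and we return $B_o$. So let $t\ge1$.

**Case 1: $t\le10^6\varepsilon^{-3}\ln(2n)$.** Let $Z=Y\setminus B_o$. By Lemma 2.2, $|Z|\le2t$. Call $v$ *near* if $\tau_v\le2t/\varepsilon$. A near voter has
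$$|B_v\setminus B_o|\le c_v(Y)+|Z|\le4t/\varepsilon.$$

Start with $U=\emptyset$. While some near voter has $|B_v\cap(Z\setminus U)|>\varepsilon t$, add $B_v\setminus B_o$ to $U$. This stops after at most $2/\varepsilon$ steps, so $|U|\le8t/\varepsilon^2$.

Let $M$ consist of $Z\cap U$ and all edges of $B_o$ that touch no edge of $Z\cap U$. This is a matching, and it contains $Y\cap B_o$. Hence $Y\setminus M\subseteq Z\setminus U$, and
$$c_v(M)\le\tau_v+|B_v\cap(Z\setminus U)|.$$
The last term is at most $\varepsilon t\le\varepsilon\tau_v$ for near voters. For all others, it is at most $2t<\varepsilon\tau_v$.

The algorithm finds such an $M$ by trying all sets of at most $2/\varepsilon$ near voters and all subsets of the resulting $U$ of size at most $2t$. The number of trials is at most
$$(n+1)^{2/\varepsilon}(4e/\varepsilon^2)^{2t}=n^{O(\varepsilon^{-3}\log(2/\varepsilon))}.$$

**Case 2: $t>10^6\varepsilon^{-3}\ln(2n)$.** Find a point $x$ in the matching polytope with $\sum_{e\in B_v}(1-x_e)\le\tau_v$ for all $v$. Write it as a convex combination of at most $|E|+1$ matchings. Both steps take polynomial time (Grötschel et al., 1988).

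Let $K$ be the least power of two that is at least $|E|(|E|+1)$. Round the coefficients down to multiples of $1/K$, and give the leftover weight to $B_o$. This yields a multiset of $K$ matchings whose average cost for each voter $v$ is at most $\tau_v+1$.

We halve this multiset repeatedly, while maintaining that the average cost for $o$ is at most $2t$. Let $\ell=123/\varepsilon$. Suppose that $2k$ matchings remain, and let $\lambda=\ell\sqrt k$. Pair the matchings arbitrarily. By Lemma 2.2, the pairs $(A,A')$ satisfy
$$\sum|A\triangle A'|\le\sum\big(|A\triangle B_o|+|A'\triangle B_o|\big)\le12kt.$$

*Cutting.* Each $A\triangle A'$ is a disjoint union of paths and cycles. In a component with $m>\lambda$ edges, delete every $(\lfloor\lambda\rfloor+1)$st edge, starting with the first. This removes at most $2m/\lambda$ edges. Call the remaining components *pieces*. Each piece has at most $\lambda$ edges. In total, we delete at most $24kt/\lambda$ edges, so each voter's average cost rises by at most
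$$\frac{12t}\lambda=\frac{12t}\ell\,k^{-1/2}.$$

*Merging.* For each pair, keep $A\cap A'$. From each piece $C$, keep either its $A$-edges or its $A'$-edges, according to a sign $\sigma_C\in\{\pm1\}$. The pieces of a pair are vertex-disjoint from each other and from $A\cap A'$, so the result is a matching.

Merging changes the average cost for $v$ by $\frac1{2k}\sum_C\sigma_Cg_{v,C}$, for integers $g_{v,C}$ with $|g_{v,C}|\le|C|$. We have $\sum_C|C|^2\le12kt\lambda$. By Hoeffding's inequality, uniformly random signs satisfy
$$\sum_C\sigma_Cg_{v,C}\le\sqrt{24kt\lambda\ln(2n)}\qquad\text{for all }v$$
with probability at least $1/2$. The method of pessimistic estimators finds such signs in deterministic polynomial time (Raghavan, 1988). Each average cost thus rises by at most $\sqrt{6t\ell\ln(2n)}\,k^{-1/4}$.

*Total error.* Sum these bounds over $k=1,2,4,\dots$. At every stage, the average cost for $v$ exceeds $\tau_v$ by at most
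$$1+\frac{41t}\ell+16\sqrt{t\ell\ln(2n)}.$$
By the choice of $\ell$ and the lower bound on $t$, each of the three terms is at most $\varepsilon t/3$. This maintains the invariant for $o$, and the final matching $M$ has $c_v(M)\le\tau_v+\varepsilon t\le(1+\varepsilon)\tau_v$. ∎

*Proof of Proposition 4.6.* For (1), create a two-edge path for every $\omega\in\{\pm1\}^V$, with edges labeled $+1$ and $-1$. Voter $v$ selects the edge labeled $\omega_v$. We may assume that all listed matchings are maximal. A maximal matching is a function $x:\{\pm1\}^V\to\{\pm1\}$, and its cost for $v$ is $2^{n-1}(1-\hat x_v)$, where $\hat x_v=\mathbb E_\omega[x(\omega)\omega_v]$.

For a set $J$ of $k$ voters, let $x^J(\omega)$ be the sign of $\sum_{v\in J}\omega_v$. Khintchine's inequality gives $\mathbb E|\sum_{v\in J}\omega_v|\ge\sqrt{k/2}$. By symmetry, $\hat x^J_v\ge1/\sqrt{2k}$ for all $v\in J$. Any $x$ that $\varepsilon$-covers $x^J$ therefore has
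$$\hat x_v\ge\frac1{\sqrt{2k}}-\varepsilon\ge\frac1{\sqrt{8k}}\qquad\text{for all }v\in J.$$
Since $\sum_v\hat x_v^2\le1$, at most $8k$ voters satisfy this inequality for a given $x$. So $x$ covers at most $\binom{8k}k$ of the matchings $x^J$. Every shortlist thus has size at least $\binom nk/\binom{8k}k\ge(n/(8k))^k$.

For (2), take $n/2$ disjoint two-edge paths, and let each edge be the entire ballot of one voter. An $\varepsilon$-cover must preserve all zero costs. Each of the $2^{n/2}$ maximal matchings is therefore covered only by itself. ∎
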